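# Minimax Sample Complexity of Prediction Uncertainty Intervals in Learning with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing training values are often known only to lie in intervals. A learning algorithm then determines a set of possible models, and each test input receives an interval of possible predictions. Several methods enclose this interval for a fixed training set. However, its endpoints come from optimizing over all imputed values, so they can fit sampling noise.

In this paper, we determine how much data is needed to recover the prediction interval of the population. Let $\lambda$ be the penalty parameter, $\varepsilon$ the accuracy, $d$ the dimension and $m$ the number of missing entries per instance. Up to logarithmic factors, the minimax sample size is $D/(\lambda\varepsilon)^2$, where $D=1$ for least squares, $D=\min\{d,1/\lambda\}$ for logistic regression, and $D=\min\{d,\sqrt m/(\lambda\varepsilon),1/(\lambda\varepsilon^2)\}$ for the support vector machine (SVM). The empirical interval attains these bounds for all test inputs at once, under any missingness mechanism. No estimator does better, even for one test input. The sample size stays bounded as $d\to\infty$, and we show that this fails when intervals are replaced by general convex sets.

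## 1 Introduction

This paper concerns the statistical cost of learning from incomplete data without a model for the missing values.

Hanada, Takada, Sakuma and Takeuchi [1] proposed an alternative to multiple imputation. They represent each missing entry by an interval and consider all models obtained by imputing values from these intervals and training. Their IPUB method encloses this set of models in a ball, which bounds the prediction at every test input. Related guarantees have since been studied as certain predictions and possible models [2, 3, 4].

These guarantees refer to one training set, whereas multiple imputation is used to draw conclusions about a population. The interval approach can play the same role only if the empirical prediction interval is close to its population counterpart, which is the narrowest interval that unlimited incomplete data could justify. Ordinary generalization bounds do not give this. An endpoint is optimized over as many as $nd$ imputed values, and the imputed instances are no longer independent.

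We determine the required sample size for the three learning algorithms treated in [1]. With complete data, $O(1/(\lambda\varepsilon)^2)$ instances suffice for each of them. Table 1 gives the extra factor caused by missing values.

**Table 1.** The minimax sample size is $D/(\lambda\varepsilon)^2$ up to logarithms. The last column fixes $\lambda$ and leaves $d$ unrestricted.

| Algorithm | Factor $D$ | Minimax error |
|---|---|---|
| Least squares | $1$ | $n^{-1/2}$ |
| Logistic regression | $\min\{d,\ 1/\lambda\}$ | $n^{-1/2}$ |
| SVM | $\min\{d,\ \sqrt m/(\lambda\varepsilon),\ 1/(\lambda\varepsilon^2)\}$ | $n^{-1/3}$ up to logarithms for fixed $m\ge1$; $n^{-1/4}$ for unrestricted $m$ |

Least squares pays essentially nothing. In high dimension, logistic regression pays a factor $1/\lambda$, and the SVM loses the parametric rate. Both effects already occur with one missing entry per instance.

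### 1.1 Related works and our contributions

In econometrics, the population set of possible models is called the *sharp identified set*. For linear prediction with interval covariates it was characterized in [5, 6]. Root-$n$ theory is available when only the outcome is an interval [7], also with high-dimensional controls [8]. In that case the set is convex and depends linearly on the unknown values. General rates for set estimators rely on growth conditions for a criterion function [9]. Fankhauser and Peled [10] prove consistency and construct confidence regions for conditional moment models with interval covariates.

The closest work is by Dunias [11]. For bounded least-squares problems whose second-moment matrices have eigenvalues at least $\lambda$, his Theorem 3.7 gives a Hausdorff error of order $d/(\lambda^2\sqrt n)$. For other continuous estimating equations, he obtains a root-$n$ rate for an oracle enlargement of the empirical set, assuming a Donsker condition and an error bound.

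Our upper bounds need neither these assumptions nor an enlargement, and they cover nonsmooth losses. In the bounded least-squares setting of [11] they give $O(1/(\lambda^{3/2}\sqrt n))$ in every dimension. To our knowledge, neither dimension-free rates nor matching lower bounds were previously known for these sets.

For complete data, dimension-free uniform convergence is known at rate $n^{-1/2}$ for gradients of smooth generalized linear losses [12], and at rate $n^{-1/4}$ for proximal maps of nonsmooth ones [13]. Our problem has an additional nonconvex maximization inside every instance.

Several ideas in the proofs are borrowed:

- Theorem 2 is a quantitative form of the minimax argument that identifies maximal decisions with Bayes decisions [14].
- The complexity bounds use Maurer's contraction inequality [15], Zhang's covering argument [16] and the Rademacher–Menshov dyadic decomposition.
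- The least-squares bound adapts localization for smooth losses [17, 18].
- The lower bounds use the $\chi^2$ method for mixtures [19], and Theorem 5 adapts a construction of Feldman [20].

**Notations.** We write $[k]=\{1,\dots,k\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $d_H$ is the Euclidean Hausdorff distance. The expectation of $f$ under $P$ is $Pf$. The variables $\xi_i,\xi_{il}$ are independent uniform signs. The letters $C,c>0$ denote absolute constants that may change from line to line.

## 2 Problem Setup and Technical Preliminaries

### 2.1 Problem Setup

An incomplete instance is a pair $z=(B,y)$. The label $y$ lies in a closed set $\mathcal Y\subseteq[-1,1]$. The input is known to lie in the box
$$B=\prod_{j\in[d]}[\bar x_j-r_j,\ \bar x_j+r_j],$$
and entry $j$ is *missing* if $r_j>0$. We scale the inputs so that $B$ is contained in the unit ball. Then $\|\bar x\|^2+\|r\|^2\le1$.

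For an integer $m\ge1$, let $\mathcal P(d,m)$ be the set of laws of $z$ under which the expected number of missing entries is at most $m$.

**Definition 1 (admissible problem).** A loss $\ell(y,t)\ge0$ and a penalty $\rho:\mathbb R^d\to[0,\infty)$ are *admissible* if:

- $\ell$ is continuous and convex in $t$, with $\ell(y,0)\le1$;
- $\ell$ is either 1-Lipschitz in $t$ or the squared loss $(t-y)^2$;
- $\rho(0)=0$, and $\rho$ is $\lambda$-strongly convex for some $\lambda\in(0,1]$.

Examples are the hinge and logistic losses with $\mathcal Y=\{\pm1\}$, the $L_2$ penalty $\lambda\|w\|^2/2$, and the elastic net. Problems are admissible unless stated otherwise.

A *completion* of a law $P$ is the law $Q$ of a pair $(x,y)$, where $(B,y)\sim P$ and $x$ is any random point of $B$. Let $\mathcal Q(P)$ be the set of completions, and define
$$R_Q(w)=\mathbb E_Q\,\ell(y,w^\top x)+\rho(w),\qquad w(Q)=\operatorname*{argmin}_w R_Q(w),$$
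$$\mathcal W(P)=\{w(Q):Q\in\mathcal Q(P)\}.$$
The true complete-data law is a completion, whatever the missingness mechanism, and every completion is compatible with the observations. The population prediction interval at a test input $x$ therefore has endpoints
$$L_P(x)=\inf_{w\in\mathcal W(P)}w^\top x,\qquad U_P(x)=\sup_{w\in\mathcal W(P)}w^\top x .$$

We observe independent instances $z_1,\dots,z_n\sim P$, with empirical law $P_n$. The set studied in [1] is
$$\widehat{\mathcal W}=\Big\{\operatorname*{argmin}_w\ \frac1n\sum_{i\in[n]}\ell(y_i,w^\top x_i)+\rho(w)\ :\ x_i\in B_i\text{ for all }i\Big\}.$$
We denote its prediction interval by $[\widehat L(x),\widehat U(x)]$.

**Definition 2 (sample complexity).** Let $n_{\rm all}$ be the least $n$ for which some estimator has the following property. For every $P\in\mathcal P(d,m)$, with probability at least $2/3$, it estimates $L_P(x)$ and $U_P(x)$ within $\varepsilon$ for all $\|x\|\le1$ simultaneously. Define $n_{\rm one}$ in the same way, requiring only an estimate of $U_P(e_*)$, where $e_*$ is a fixed coordinate vector.

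### 2.2 Technical Preliminaries

Put $b=\lambda^{-1/2}$ and let $w=w(Q)$. We have $R_Q(0)\le 1$, and both $R_Q(w)$ and $R_Q(0)-R_Q(w)$ are at least $\lambda\|w\|^2/2$. Hence $\|w\|\le b$.

The minimizer is characterized by the KKT condition: there is a measurable $\alpha(x,y)\in-\partial\ell(y,w^\top x)$ such that
$$\mathbb E_Q[\alpha x]\in\partial\rho(w),\quad\text{equivalently}\quad w=\nabla\rho^*(\mathbb E_Q[\alpha x]).\tag{1}$$
Here $\rho^*$ is the convex conjugate, and $\nabla\rho^*$ is $1/\lambda$-Lipschitz. For a Lipschitz loss $|\alpha|\le1$. For the squared loss $\mathbb E_Q\alpha^2\le4$.

We also use four standard facts. See [21] for (F1), (F2) and the total variation bound in (F4).

**(F1) Symmetrization.** Suppose that $|f|\le M$ for all $f$ in a class, and that $\mathbb E\sup_f\sum_i\xi_if(z_i)\le\mathfrak R$ for every sample. Then, with probability at least $1-\eta$,
$$\sup_f|(P_n-P)f|\le 2\mathfrak R/n+M\sqrt{2\log(2/\eta)/n}.$$

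**(F2) Chaining and concentration.** Let $V\subset\mathbb R^n$ be bounded, with covering numbers $N(\gamma)$. For every $\gamma_0>0$,
$$\mathbb E\sup_{v\in V}\xi^\top v\le C\gamma_0\sqrt n+C\int_{\gamma_0}^{\infty}\sqrt{\log N(\gamma)}\,d\gamma.$$
The supremum exceeds its mean by more than $C\sqrt q\,\sup_V\|v\|$ with probability at most $e^{-q}$.

**(F3) Vector contraction [15, Theorem 3].** Let $\psi_i$ be real-valued and $\phi_i$ be $\ell_2$-valued functions on a countable set. If $\psi_i(A)-\psi_i(A')\le\|\phi_i(A)-\phi_i(A')\|$ for all $i,A,A'$, then
$$\mathbb E\sup_A\sum_i\xi_i\psi_i(A)\le\sqrt2\,\mathbb E\sup_A\sum_{i,l}\xi_{il}\,\phi_i(A)_l .$$

**(F4) Testing.** Let $\Lambda_\sigma=dP_\sigma/dP_0$, and let $\sigma,\sigma'$ be independent draws from a prior. The total variation distance between $P_0^n$ and $\mathbb E_\sigma P_\sigma^n$ is at most $\sqrt{\chi^2}/2$, where
$$\chi^2=\mathbb E_{\sigma,\sigma'}\big(P_0[\Lambda_\sigma\Lambda_{\sigma'}]\big)^n-1.$$

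## 3 Main Results

All proofs are given in Appendix A.

**Theorem 1.** There is an absolute constant $\lambda_0>0$ with the following property. Take the $L_2$ penalty with $\lambda\le\lambda_0$, and let $0<\varepsilon\le1$, $d\ge4$ and $m\ge1$. For the squared, logistic and hinge losses, with $D$ as in Table 1,
$$\frac{c}{\log^3(1/\lambda)}\cdot\frac{D}{(\lambda\varepsilon)^2}\ \le\ n_{\rm one}\ \le\ n_{\rm all}\ \le\ C\log^6\!\Big(\frac1{\lambda\varepsilon}\Big)\cdot\frac{D}{(\lambda\varepsilon)^2}.$$
The empirical interval $[\widehat L,\widehat U]$ attains the upper bound.

If $d$ and $m$ are unrestricted, both sample complexities are $\Theta(\lambda^{-3}\varepsilon^{-4})$ for the hinge loss. For the other two losses and fixed $\lambda$, they are $\Theta(\varepsilon^{-2})$.

The upper bound is obtained in two steps.

**Step 1.** Bound the distance between two sets of possible models by a difference of scalar expectations.

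**Step 2.** Control these expectations uniformly, using the geometry of boxes.

### 3.1 Step 1

The set $\mathcal W(P)$ need not be convex, so its support function does not describe it. We instead ask how much the objective can increase when a model $w$ is moved by $u$. Define
$$f_{w,u}(B,y)=\max_{x\in B}\big[\ell(y,(w+u)^\top x)-\ell(y,w^\top x)\big],$$
$$G_P(w,u)=Pf_{w,u}+\rho(w+u)-\rho(w).$$

**Theorem 2.** Let $P,P'$ be laws of incomplete instances, and let $\delta>0$.

(a) If $w\in\mathcal W(P)$, then $G_P(w,u)\ge\lambda\|u\|^2/2$ for all $u$.

(b) For every $w\in\mathbb R^d$, the minimizer $u^*$ of $G_P(w,\cdot)$ satisfies $w+u^*\in\mathcal W(P)$. If $G_P(w,u)\ge0$ whenever $\|u\|=\delta$, then $\|u^*\|\le\delta$.

(c) We have $d_H(\mathcal W(P),\mathcal W(P'))\le\delta$ provided that
$$|(P-P')f_{w,u}|\le\lambda\delta^2/2\quad\text{for all }w\in\mathcal W(P)\cup\mathcal W(P'),\ \|u\|=\delta.\tag{2}$$

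Part (b) supplies the kind of error bound that is assumed in [9, 11].

### 3.2 Step 2

The function $f_{w,u}$ depends on $B$ only through the planar polygon $\{(w^\top x,u^\top x):x\in B\}$. The support function of this polygon is linear in $(\bar x,r)$, which is what removes the dimension from our bounds.

For a Lipschitz loss with right derivative $\ell'$, put
$$\omega(h)=\sup_{y,t}\,[\ell'(y,t+h)-\ell'(y,t)].$$
The hinge loss has $\omega(h)=1$, and the logistic loss has $\omega(h)\le h/4$.

**Theorem 3.** Let $P\in\mathcal P(d,m)$, $0<\varepsilon\le1$ and $0<\eta\le1/2$. Then $d_H(\widehat{\mathcal W},\mathcal W(P))\le\varepsilon$ with probability at least $1-\eta$, provided that
$$n\ge C\,\frac{D'+\log(1/\eta)}{(\lambda\varepsilon)^2}.\tag{3}$$
For a Lipschitz loss, $D'$ may be any of
$$\text{(a) }\ \frac{\omega(\varepsilon)^2}{\lambda\varepsilon^2},\qquad\text{(b) }\ d\log n,\qquad\text{(c) }\ \frac{\sqrt m\,\log^5n}{\lambda\varepsilon}.$$
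For the squared loss, $D'$ may be either of
$$\text{(d) }\ \frac{\log(1/\eta)}\lambda,\qquad\text{(e) }\ \log^6(n/\eta).$$

The theorem turns bounds for one training set into confidence statements about the population.

**Corollary 1.** Assume (3). Let $w^\circ$ be the minimizer under the true complete-data law, and let $g$ be nondecreasing. With probability at least $1-\eta$, for all test inputs $x$,
$$g(w^{\circ\top}x)\in\Big[g\big(\widehat L(x)-\varepsilon\|x\|\big),\ g\big(\widehat U(x)+\varepsilon\|x\|\big)\Big].$$
On the same event, the two arguments of $g$ are within $2\varepsilon\|x\|$ of $L_P(x)$ and $U_P(x)$. Moreover, any ball containing $\widehat{\mathcal W}$, such as the IPUB ball, contains $\mathcal W(P)$ once its radius is increased by $\varepsilon$.

The curvature may also come from the data instead of the penalty.

**Corollary 2.** Take the squared loss and $\rho=0$. Suppose that $\mathbb E_Q[xx^\top]\succeq\lambda I$ for all $Q\in\mathcal Q(P)$. For $\varepsilon,\eta$ as in Theorem 3 and $n\ge C\log(1/\eta)/(\lambda^3\varepsilon^2)$, we have $d_H(\widehat{\mathcal W},\mathcal W(P))\le\varepsilon$ with probability at least $1-\eta$.

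## 4 Lower Bounds

No other estimator improves substantially on the empirical interval. The margin in Corollary 1 is needed even if only the true prediction has to be covered.

**Theorem 4.** In the setting of Theorem 1, we have $n_{\rm one}>n_0$, where $n_0=cD/(\lambda\varepsilon)^2$ for the squared and hinge losses, and $n_0=cD/((\lambda\varepsilon)^2\log^3(1/\lambda))$ for the logistic loss.

Furthermore, there is a law $P_0\in\mathcal P(d,m)$ with $L_{P_0}(e_*)=U_{P_0}(e_*)=0$ and the following property. Suppose that $n\le n_0$, and that a confidence interval covers $w(Q)^\top e_*$ with probability at least $0.9$ for every $P\in\mathcal P(d,m)$ and $Q\in\mathcal Q(P)$. Then under $P_0$ its length is at least $3\varepsilon$ with probability at least $0.6$.

The next theorem shows that the shape of the uncertainty sets is essential.

**Theorem 5.** Allow $B$ to be any convex polytope in the unit ball. Take any of the three losses, with $\rho(w)=\|w\|^2/2$. There is an absolute constant $\varepsilon_0>0$ such that $n_{\rm all}\ge cd$ for all $\varepsilon\le\varepsilon_0$.

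## 5 Conclusion

We determined, up to logarithms, how many incomplete instances are needed to learn prediction uncertainty intervals for least squares, logistic regression and the SVM. The empirical set of possible models is a nearly minimax estimator, and its error has a bound independent of the dimension.

The results are statistical. They assume that the true values lie in the stated intervals, and they do not give a fast algorithm for the exact endpoints. Removing the remaining logarithms and finding the rates for kernel and multiclass models are left open.

# Appendix

## A Proofs

We begin with three lemmas. The first is a standard stability estimate.

**Lemma 1.** Let $(x_i,y_i)\sim Q_i$, $i\in[n]$, be independent with $\|x_i\|\le1$. Let $\hat w$ be the model trained on them, and put $Q=\frac1n\sum_iQ_i$. Then $\mathbb E\|\hat w-w(Q)\|^2\le4/(\lambda^2n)$. In particular,
$$d_H(\widehat{\mathcal W},\mathcal W(P_n))\le2/(\lambda\sqrt n).$$

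*Proof.* Take $\alpha$ from (1). The vector $\frac1n\sum_i\alpha(x_i,y_i)x_i-\mathbb E_Q[\alpha x]$ is the negative of a subgradient of the empirical objective at $w(Q)$. It has mean zero and second moment at most $4/n$. By strong convexity, its norm is at least $\lambda\|\hat w-w(Q)\|$.

For the last claim, note that $\widehat{\mathcal W}\subseteq\mathcal W(P_n)$. Every completion of $P_n$ has the form $\frac1n\sum_iQ_i$ with $Q_i$ supported on $B_i\times\{y_i\}$, and then $\hat w\in\widehat{\mathcal W}$. ∎

Taking all $Q_i$ equal gives the complete-data bound quoted in Section 1.

Let $A\in\mathbb R^{d\times2}$ have rows $a_j^\top$, and put $e(\theta)=(\cos\theta,\sin\theta)^\top$. The polygon $A^\top B$ has support function
$$h_{A,B}(\theta)=\bar x^\top Ae(\theta)+\sum_jr_j|a_j^\top e(\theta)|.\tag{4}$$
Since these polygons are convex, $d_H(A^\top B,A'^\top B)=\max_\theta|h_{A,B}(\theta)-h_{A',B}(\theta)|$.

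**Lemma 2 (contraction for boxes).** Let $B_1,\dots,B_n$ be boxes in the unit ball. Suppose that each $F_i$ satisfies
$$|F_i(t,s)-F_i(t',s')|\le K_1|t-t'|+K_2|s-s'|$$
on $[-b_1,b_1]\times[-b_2,b_2]$. Then
$$\mathbb E\sup_{\|w\|\le b_1,\ \|u\|\le b_2}\ \sum_i\xi_i\max_{x\in B_i}F_i(w^\top x,u^\top x)\le C(K_1b_1+K_2b_2)\sqrt n .$$

*Proof.* By continuity we may restrict $(w,u)$ to a countable dense set. Put $A=(K_1w,K_2u)$. For two parameter pairs, the $i$-th maxima differ by at most $\sqrt2\,d_H(A^\top B_i,A'^\top B_i)$.

Write $a_j=\|a_j\|e(\theta_j)$, and let $A^{(k)}$ have rows $\|a_j\|e(2k\theta_j)^\top$. Then $\|A^{(k)}\|_F=\|A\|_F$. The Fourier series $|\cos\theta|=\sum_{k\ge0}\gamma_k\cos2k\theta$ has $|\gamma_k|\le C(k+1)^{-2}$. Substituting it into (4) gives
$$h_{A,B}(\theta)=\bar x^\top Ae(\theta)+\sum_{k\ge0}\gamma_k\,r^\top A^{(k)}e(2k\theta).$$

List the columns of $A,A^{(0)},A^{(1)},\dots$ as $v_1(A),v_2(A),\dots$. Let $p_{il}$ be the center of $B_i$ for $l\le2$, and its vector of half-widths for $l>2$. With $\Delta_{il}=p_{il}^\top(v_l(A)-v_l(A'))$, the Cauchy–Schwarz inequality and $\sum_l l^{-4/3}<\infty$ give
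$$d_H(A^\top B_i,A'^\top B_i)\le C\sum_ll^{-2}|\Delta_{il}|\le C\Big(\sum_ll^{-8/3}\Delta_{il}^2\Big)^{1/2}.$$

Apply (F3) with $\phi_i(A)_l=Cl^{-4/3}p_{il}^\top v_l(A)$. The expectation in the lemma is at most
$$C\sup\|A\|_F\sum_ll^{-4/3}\,\mathbb E\Big\|\sum_i\xi_{il}p_{il}\Big\|\le C(K_1b_1+K_2b_2)\sqrt n.\qquad∎$$

The next lemma loses logarithms, but its bound depends on the diameter of the parameter set instead of its radius.

**Lemma 3 (local contraction).** Let $B_1,\dots,B_n$ be boxes in the unit ball, with $n\ge2$. Let $\mathcal A\subset\mathbb R^{d\times2}$ have Frobenius diameter at most $\kappa$, and suppose that $\|A\|_F\le n\kappa$ on $\mathcal A$. Let $v:\mathcal A\to\mathbb R^{n'}$, $n'\le n$, satisfy
$$\|v(A)-v(A')\|\le K\max_id_H(A^\top B_i,A'^\top B_i).$$
Then $\mathbb E\sup_{A\in\mathcal A}\xi^\top v(A)\le CK\kappa\log^{5/2}n$.

*Proof.* By scaling, assume $\kappa=1$. Fix $A_0\in\mathcal A$ and $\gamma\in[1/n,1]$. Take a grid of $N$ equally spaced angles starting at $0$, where $N\in[32n^2,64n^2]$ is a power of two. Each $h_{A,B_i}$ is $n$-Lipschitz, so rounding an angle to the grid changes it by at most $\gamma/10$.

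By (4), $h_{A,B_i}(\theta)-h_{A_0,B_i}(\theta)$ is the inner product of $(\bar x_i,r_i)$ with
$$V_A(\theta)=\big((A-A_0)e(\theta),\ |Ae(\theta)|-|A_0e(\theta)|\big)\in\mathbb R^{2d},$$
where absolute values are taken entrywise. The two coordinates belonging to row $j$ are bounded by $\|a_j-a_{0j}\|$. Each consists of a bounded number of sinusoidal pieces, so its total variation is at most $C\|a_j-a_{0j}\|$. Hence the squared norms of the increments of $V_A$ over any partition of $[0,2\pi]$ sum to at most $C$.

Let $\Psi(A)$ list $V_A(0)$ and the increments of $V_A$ over all dyadic intervals of the grid. Then $\|\Psi(A)\|^2\le C\log n$. Every grid value of $V_A$ is $V_A(0)$ plus at most $\log_2N$ of these increments. Thus, for each $i$ and each grid angle $\theta$,
$$h_{A,B_i}(\theta)-h_{A_0,B_i}(\theta)=\Psi(A)^\top p_{i\theta},$$
where $p_{i\theta}$ does not depend on $A$ and $\|p_{i\theta}\|^2\le M:=1+\log_2N$.

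Start from $\Psi'=0$. While some $|(\Psi(A)-\Psi')^\top p_{i\theta}|$ exceeds $\gamma/4$, add $\pm\gamma p_{i\theta}/(4M)$ to $\Psi'$, with the sign of this inner product. Each step reduces $\|\Psi(A)-\Psi'\|^2$ by at least $\gamma^2/(16M)$. There are at most $C\gamma^{-2}\log^2n$ steps, each with $2nN$ choices. So there are at most $\exp(C\gamma^{-2}\log^3n)$ possible outputs.

Two matrices with the same output satisfy $\max_id_H(A^\top B_i,A'^\top B_i)\le\gamma$. This bounds the covering number of $v(\mathcal A)$ at scale $K\gamma$. Since $v(\mathcal A)$ has diameter at most $K$, (F2) with $\gamma_0=K/n$ finishes the proof. ∎

### Proof of Theorem 2

Selecting a maximizer in each box measurably gives
$$G_P(w,u)=\max_{Q\in\mathcal Q(P)}[R_Q(w+u)-R_Q(w)].\tag{5}$$
For (a), take $Q$ with $w=w(Q)$ and use strong convexity.

For (b), note that $\mathcal Q(P)$ is convex and weakly compact. Indeed, it is a continuous image of the set of laws on the compact space $\{(x,B,y):x\in B\}$ with marginal $P$. The bracket in (5) is continuous and affine in $Q$, and $\lambda$-strongly convex in $u$.

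Restrict $u$ to a closed ball containing $u^*$ and all the points $w(Q)-w$. Sion's minimax theorem gives a saddle point $(Q^*,u^*)$. Then $u^*$ minimizes $R_{Q^*}(w+\cdot)$, so $w+u^*=w(Q^*)$.

If $\|u^*\|>\delta$, then $G_P(w,u^*)<G_P(w,0)=0$. Convexity then gives $G_P(w,\delta u^*/\|u^*\|)<0$. This proves the second claim of (b).

For (c), let $w\in\mathcal W(P)$. By (a) and (2), $G_{P'}(w,u)\ge0$ whenever $\|u\|=\delta$. By (b), $w$ is within $\delta$ of $\mathcal W(P')$. The other direction is symmetric. ∎

### Proof of Theorem 3

Put $\delta=\varepsilon/2$. Condition (3) implies $n\ge C/(\lambda\delta)^2$. By Lemma 1, it suffices to show $d_H(\mathcal W(P_n),\mathcal W(P))\le\delta$. Throughout, $\|w\|\le b$ and $\|u\|=\delta$. In cases (a)–(d) we verify (2) with $P'=P_n$.

**Case (a).** For $|s|\le\delta$, the function $\ell(y,t+s)-\ell(y,t)$ is bounded by $\delta$. It is $\omega(\varepsilon)$-Lipschitz in $t$ and 1-Lipschitz in $s$. By Lemma 2 and (F1), with probability at least $1-\eta$,
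$$\sup|(P_n-P)f_{w,u}|\le C\,\frac{b\,\omega(\varepsilon)+\delta\sqrt{\log(1/\eta)}}{\sqrt n}.$$
Under (3), this is at most $\lambda\delta^2/2$.

**Case (b).** The function $f_{w,u}$ is 2-Lipschitz in $w$ and 1-Lipschitz in $u$. The class therefore has a uniform $\lambda\delta^2/8$-net of size at most $(Cb/(\lambda\delta^2))^{2d}\le n^{2d}$. Since $|f_{w,u}|\le\delta$, Hoeffding's inequality and a union bound give (2).

**Case (c).** We first show that all possible models lie in a small number of small balls. Put $k=\lceil\sqrt m/(\lambda\delta)\rceil$. Let $V$ be spanned by the top $k$ eigenvectors of $\mathbb E[\bar x\bar x^\top]$ and the $k$ coordinate vectors with the largest $\mathbb Er_j$. If $k\ge d$, take $V=\mathbb R^d$.

We have $\operatorname{tr}\mathbb E[\bar x\bar x^\top]\le1$. Also $\|\mathbb Er\|_1\le\sqrt m$, by the Cauchy–Schwarz and Jensen inequalities. So every unit vector $\theta\perp V$ satisfies
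$$P\max_{x\in B}|\theta^\top x|=\mathbb E|\theta^\top\bar x|+\sum_j|\theta_j|\,\mathbb Er_j\le\frac{1+\sqrt m}{\sqrt k}\le2\lambda\delta\sqrt k.$$
Apply Lemma 2 to $F_i(t,s)=|t|$, and then (F1). With probability at least $1-\eta/2$, the corresponding $P_n$-expectation is at most $3\lambda\delta\sqrt k$ for all such $\theta$.

On this event, consider any completion $Q$ of $P$ or $P_n$. The vector $\mathbb E_Q[\alpha x]$ in (1) is within $3\lambda\delta\sqrt k$ of the unit ball of $V$. That ball has a $\lambda\delta$-net of size at most $(3/(\lambda\delta))^{2k}\le n^k$. Applying $\nabla\rho^*$ shows that $\mathcal W(P)\cup\mathcal W(P_n)$ is covered by $n^k$ nonrandom balls of radius $4\delta\sqrt k$.

For $w$ in one such ball, apply Lemma 3 with $A=(w,u)$, $\kappa=10\delta\sqrt k$, $v(A)=(f_{w,u}(z_i))_i$ and $K=3\sqrt n$. By (F1) and a union bound over the balls, with probability at least $1-\eta/2$,
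$$|(P_n-P)f_{w,u}|\le C\delta\sqrt{\frac{k\log^5n+\log(1/\eta)}n}$$
on all of them. Under (3), this gives (2).

**Case (d).** Apply Lemma 2 to $F_i(t,s)=2s(t-y_i)+s^2$, with $K_1=2\delta$ and $K_2=6b$. Since $|F_i|\le6b\delta$, (F1) bounds the deviation by $Cb\delta\sqrt{\log(1/\eta)/n}$. This gives (2).

**Case (e).** Here we also use the curvature of the loss. Put $\beta=\lambda\delta^2/4$ and
$$\zeta(x)=\big(u^\top x,\ \sqrt\beta\,(w^\top x-y)\big),\qquad\text{so that }\|\zeta(x)\|^2\le2\delta^2\le1.$$
For $a\in[0,1]$, define
$$F_a(\zeta)=\frac{4b}\delta\zeta_1\zeta_2-\zeta_2^2+a\|\zeta\|^2,\qquad f^a_{w,u}(B,y)=\max_{x\in B}F_a(\zeta(x)).$$
With $s=u^\top x$ and $t=w^\top x-y$, we have $F_1=2st+s^2$ and $F_0=2st-\beta t^2$. In particular $f^1_{w,u}=f_{w,u}$.

*Reduction.* Let $w=w(Q)$ with $Q\in\mathcal Q(P)$. By (1) and strong convexity,
$$\mathbb E_Q[2st]+\rho(w+u)-\rho(w)\ge2\beta.$$
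Since $\mathbb E_Qt^2\le1$, it follows that $Pf^0_{w,u}+\rho(w+u)-\rho(w)\ge\beta$. The same holds with $P_n$ in place of $P$. By Theorem 2(b), it suffices to prove
$$\sup_{w,u}(P_nf^0_{w,u}-Pf^1_{w,u})\le\beta\quad\text{and}\quad\sup_{w,u}(Pf^0_{w,u}-P_nf^1_{w,u})\le\beta.\tag{6}$$
Take an independent second sample $z_1',\dots,z_n'$, and set
$$T=\sup_{w,u}\sum_i\big[f^0_{w,u}(z_i)-f^1_{w,u}(z_i')\big].$$

*Choice of an intermediate level.* Put $J=\lceil\log_2(2n+1)\rceil+1$. Fix $(w,u)$ and omit it from the notation. Let $N_j(z)$ be the value of $\|\zeta\|^2$ at a maximizer defining $f^{j/J}(z)$, chosen by a fixed rule. Comparing maximizers gives
$$N_{j-1}/J\le f^{j/J}-f^{(j-1)/J}\le N_j/J.$$

Let $S_j\le2n$ be the sum of $N_j$ over both samples. For $1\le j<J$, the last display implies $f^0\le f^{j/J}-N_{j-1}/J$ and $f^1\ge f^{j/J}+N_{j-1}/J$. Therefore
$$\sum_i[f^0(z_i)-f^1(z_i')]\le\sum_iv_i-\frac{S_{j-1}}J,\qquad v_i:=f^{j/J}(z_i)-f^{j/J}(z_i').\tag{7}$$

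Some $j\in[J-1]$ satisfies $S_j+1\le2(S_{j-1}+1)$, since otherwise $S_{J-1}>2n$. Take the first such $j$, and choose $l$ with $2^l\le S_j+1<2^{l+1}$. Then $S_{j-1}\ge2^{l-1}-1$.

The pair $(j,l)$ divides the parameters $(w,u)$ into at most $J^2$ groups. These groups do not change when $z_i$ and $z_i'$ are exchanged.

*Complexity of a group.* Put $A=(u/\delta,\ w/(2b))$, so that $\zeta(x)=\delta A^\top x-(0,\sqrt\beta\,y)$. The quadratic form $F_a$ has operator norm at most $4b/\delta$.

Consider two parameter pairs in the group $(j,l)$ and one instance. Let $\gamma=d_H(A^\top B,A'^\top B)$, and let $M$ be the larger of the two values of $\sqrt{N_j}$.

- If $\delta\gamma\le M$, move each maximizer to a nearest point of the other polygon. The two values of $f^{j/J}$ differ by at most $(4b/\delta)(2M\delta\gamma+\delta^2\gamma^2)\le12b\gamma M$.
- If $\delta\gamma>M$, they differ by at most $2(4b/\delta)M^2\le8b\gamma M$.

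Summing squares shows that Lemma 3 applies to the vector $v=(v_i)_i$ on this group, with the $2n$ boxes, $\kappa=3$ and $K=Cb2^{l/2}$. Also $|f^{j/J}|\le6b\sqrt{N_j}$, so $\|v\|\le Cb2^{l/2}$.

*Tail bound.* Exchange each pair $(z_i,z_i')$ independently at random. This preserves the law of $T$ and replaces $v_i$ by $\xi_iv_i$ in (7). Use Lemma 3, (F2) and a union bound over the groups. For every $q\ge0$, with probability at least $1-e^{-q}$,
$$T\le\max_l\Big[Cb2^{l/2}\big(\log^{5/2}n+\sqrt q\big)-\frac{2^{l-1}-1}J\Big]\le M_0(\log^5n+q),$$
where $M_0=Cb^2J$. Thus $\mathbb Ee^{T/(2M_0)}\le2\exp(\tfrac12\log^5n)$.

The first supremum in (6) is at most $\mathbb E[T\mid z_1,\dots,z_n]/n$. The second, evaluated on the second sample, is at most $\mathbb E[T\mid z_1',\dots,z_n']/n$. By the Jensen and Markov inequalities, both suprema in (6) are at most
$$M_0\big(\log^5n+2\log(4/\eta)\big)/n$$
with probability at least $1-\eta$. Under (3), this is at most $\beta$. ∎

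### Proof of Corollaries 1 and 2

Corollary 1 follows from $w^\circ\in\mathcal W(P)$, because a Hausdorff error $\varepsilon$ changes each endpoint by at most $\varepsilon\|x\|$.

The hypothesis of Corollary 2 says that $P\min_{x\in B}(\theta^\top x)^2\ge\lambda$ for all unit vectors $\theta$. Apply Lemma 2 to $F_i(t,s)=-t^2$, and then (F1). With probability at least $1-\eta/2$, the same inequality holds for $P_n$ with $\lambda/2$ in place of $\lambda$.

On this event, every completion of $P$ or $P_n$ has a $\lambda$-strongly convex objective, whose minimizer has norm at most $\sqrt{2/\lambda}$. The proofs of Lemma 1, Theorem 2 and case (d) now apply with $b=\sqrt{2/\lambda}$. ∎

### Proof of Theorem 4

For each loss we construct a law $P_0$ and alternatives $P_\sigma$, all in $\mathcal P(d,m)$, with three properties. Write $w_*=w^\top e_*$.

1. Every $w\in\mathcal W(P_0)$ has $w_*=0$.
2. There is a number $\vartheta\ge3\varepsilon$ such that every $\mathcal W(P_\sigma)$ contains a model with $w_*=\vartheta$.
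3. If $n\le n_0$, then $\chi^2\le0.16$ in (F4), so the total variation distance is at most $0.2$.

An $\varepsilon$-accurate estimator of $U_P(e_*)$ would force this distance to be at least $1/3$. This gives $n_{\rm one}>n_0$. Under $P_0$, a confidence interval as in the theorem contains $0$ with probability at least $0.9$ and contains $\vartheta$ with probability at least $0.7$. This gives the second assertion.

**Squared loss.** Complete data suffice. Let $e_0$ be a second coordinate vector. With probability $1-\lambda$, take $(x,y)=(\sqrt\lambda\,e_0,1)$. Otherwise take $(x,y)=((e_0+se_*)/\sqrt2,\,0)$, where $s$ is a sign with mean $-\tau$. The optimality equations give
$$w_*=\frac{\tau w_0}2,\qquad w_0=\frac{2(1-\lambda)}{\sqrt\lambda\,(4-2\lambda-\tau^2/2)}\ge\frac1{4\sqrt\lambda}.$$
Take $\tau=0$ for $P_0$, and $\tau=24\varepsilon\sqrt\lambda$ for a single alternative. Then $\chi^2=(1+\lambda\tau^2)^n-1$, and all three properties hold.

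**Hinge and logistic losses.** All labels will be $+1$. Write $\varphi(t)=\ell(1,t)$. Take $(t_0,h)=(1,3\varepsilon)$ for the hinge loss, and $(t_0,h)=(0,2\log(1/\lambda))$ for the logistic loss. In both cases,
$$|\varphi'(t)+\mathbf 1\{t<t_0\}|\le\lambda\quad\text{and}\quad0\le\varphi''(t)\le\lambda\qquad\text{if }|t-t_0|\ge h/2.\tag{8}$$

Put $H=\max\{1,h\}$. Choose $\lambda_0$ so that $\lambda H^2\le10^{-4}$ and $h\ge3\varepsilon$ whenever $\lambda\le\lambda_0$. Set
$$p=\frac1{64H},\qquad\tau=\frac{100\lambda\varepsilon}p,\qquad k=\Big\lfloor\min\Big\{\frac{d-2}2,\ \frac{\sqrt m}{128\lambda h},\ \frac1{256\lambda h^2}\Big\}\Big\rfloor,$$
and $m'=\min\{m,2k\}$. Then $\tau<1$, $k\ge1$, and
$$32k\lambda h^2\le1/8,\qquad16k\lambda h\le\sqrt{m'}/8.\tag{9}$$
When $m'=2k$, the second inequality follows from $16k\lambda h\le\sqrt{k\lambda}$.

*The laws.* We use the coordinates $*,0,1,\dots,2k$, and set all others to zero. With probability $p$ the instance is complete, with input
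$$x=\tfrac12(se_*+e_0+\xi e_a+\xi'e_{a'}).$$
Here $a\in[k]$, $a'\in\{k+1,\dots,2k\}$ and the signs $\xi,\xi'$ are independent and uniform. Under $P_0$, $s$ is an independent uniform sign. Under $P_\sigma$, for $\sigma\in\{\pm1\}^{2k}$, the sign $s$ has conditional mean $-\tau Z$, where $Z=\xi\sigma_a\,\xi'\sigma_{a'}$.

Otherwise the instance is incomplete. Its set $I$ of missing entries is, with equal probabilities, either $\{0\}$ or a uniform $m'$-subset of $[2k]$. Entries in $I$ range over $[-|I|^{-1/2},|I|^{-1/2}]$, and all other entries are zero. The probability $\pi_j$ that entry $j$ is missing satisfies $\pi_0\ge1/4$, and $\pi_j\ge m'/(8k)$ for $j\in[2k]$.

*Property 1.* For every completion of $P_0$, the objective is even in $w_*$. Its unique minimizer therefore has $w_*=0$.

*Property 2.* We first choose a model and then impute the missing entries so that it is optimal. Define $v$ by $v_0=2(t_0-h)$ and $v_j=2h\sigma_j$ for $j\in[2k]$, with all other entries zero. On a complete instance,
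$$\mu:=v^\top x=t_0+h(\xi\sigma_a+\xi'\sigma_{a'}-1).$$
Thus $|\mu-t_0|\ge h$ and $\mathbb E[Z\,\mathbf 1\{\mu<t_0\}]=-1/4$. Here and below, $\mathbb E$ is conditional on the instance being complete.

Let $\vartheta$ minimize $\Phi(t)=\lambda t^2/2+p\,\mathbb E\varphi(\mu+st/2)$. This function does not depend on $\sigma$. Writing $\varphi'_\pm=\varphi'(\mu\pm3\varepsilon/2)$, we obtain from (8)
$$\Phi'(3\varepsilon)=3\lambda\varepsilon+\frac p4\mathbb E[\varphi'_+-\varphi'_-]-\frac{p\tau}4\mathbb E[Z(\varphi'_++\varphi'_-)]\le4\lambda\varepsilon-\frac{p\tau}{16}<0.$$
Hence $\vartheta>3\varepsilon$.

Put $w=v+\vartheta e_*$. Since $\vartheta$ minimizes $\Phi$, there are values $\alpha(x)\in-\partial\varphi(w^\top x)$ on the complete instances such that $\lambda\vartheta=p\,\mathbb E[\alpha x_*]$. This is (1) in coordinate $*$. For $j=0,\dots,2k$, define
$$q_j=\big(\lambda v_j-p\,\mathbb E[\alpha x_j]\big)/\pi_j.$$
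We have $|\alpha|\le1$, $|v_0|\le2H$, and $\mathbb E|x_j|=1/(2k)$ for $j\in[2k]$. Consequently,
$$|q_0|\le8\lambda H+2p\le\frac1{8H},\qquad|q_j|\le\frac{16k\lambda h+4p}{m'}\quad(j\in[2k]).$$

Let $q_I$ agree with $q$ on $I$ and vanish elsewhere. By these bounds and (9), every possible $I$ satisfies
$$\|q_I\|_\infty\le\tfrac14|I|^{-1/2},\qquad|w^\top q_I|\le\tfrac14.$$

There is $\theta_I\in(0,4]$ with $-\theta_I\varphi'(\theta_Iw^\top q_I)=1$. For the hinge loss, take $\theta_I=1$. For the logistic loss, use the intermediate value theorem and $4/(1+e)>1$.

Impute $x=\theta_Iq_I$, which lies in the box. This instance has $\alpha x=q_I$. The incomplete instances therefore contribute $\pi_jq_j$ to coordinate $j$ of $\mathbb E_Q[\alpha x]$. By the definition of $q_j$, condition (1) holds in every coordinate. So $w\in\mathcal W(P_\sigma)$.

*Property 3.* Take the uniform prior on $\sigma$. The likelihood ratio is $1-\tau sZ$ on complete instances and $1$ otherwise. Hence
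$$P_0[\Lambda_\sigma\Lambda_{\sigma'}]=1+p\tau^2Y_1Y_2,$$
where $Y_1,Y_2$ are the averages of $\sigma_j\sigma_j'$ over the two halves of $[2k]$. They are independent averages of $k$ uniform signs.

Put $\nu=np\tau^2/k$. For $\nu<1$, the sub-Gaussian moment bounds give
$$1+\chi^2\le\mathbb E_{\sigma,\sigma'}e^{\nu kY_1Y_2}\le\mathbb E_{\sigma,\sigma'}e^{\nu^2kY_1^2/2}\le(1-\nu^2)^{-1/2}.$$
Thus $\chi^2\le0.16$ when $\nu\le1/2$, which holds for $n\le ck/(H\lambda^2\varepsilon^2)$. For the hinge loss $k/H\ge cD$. For the logistic loss $k/H\ge cD/\log^3(1/\lambda)$. ∎

### Proof of Theorem 5

By the usual volume bound, there is a set $\mathcal C$ of at least $e^{cd}$ vectors of norm $1/4$ whose pairwise angles are at least $\pi/3$. Take $y=1$ and $B=\operatorname{conv}(S\cup\{0\})$, where $S\subseteq\mathcal C$ is random. Under $P_0$, $S$ is a uniform subset. Under $P_\sigma$, for $\sigma\in\mathcal C$, it is conditioned to contain $\sigma$. For the uniform prior on $\sigma$,
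$$\chi^2=(2^n-1)/|\mathcal C|.$$

Every possible model has $\|w\|\le1$, so its margins lie in $[-1/4,1/4]$. On this interval, $\varphi=\ell(1,\cdot)$ is differentiable and $\psi(t)=-t\varphi'(t)$ is strictly increasing, for each of the three losses. Condition (1) gives $\|w\|^2=\mathbb E_Q\psi(w^\top x)$.

At most one element of $\mathcal C$ makes an angle smaller than $\pi/6$ with a given nonzero $w$. Therefore, under $P_0$, the norm $t=\|w\|$ of every possible model satisfies
$$t^2\le\tfrac12\psi(t/4)+\tfrac12\psi(\sqrt3\,t/8).\tag{10}$$

Under $P_\sigma$, imputing $x=\sigma$ gives a model whose norm $t_1>0$ solves $t_1=-\varphi'(t_1/4)/4$. For $t\in[t_1,1]$, convexity of $\varphi$ gives $t^2\ge\psi(t/4)$, so (10) fails. The largest solution $t_2\in[0,1]$ of (10) is therefore smaller than $t_1$. Both numbers depend only on the loss.

Since $\sup_{\|x\|\le1}U_P(x)=\sup_{w\in\mathcal W(P)}\|w\|$, an estimator with accuracy $(t_1-t_2)/3$ distinguishes $P_0$ from the mixture. By (F4), this requires $n\ge cd$. ∎

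### Proof of Theorem 1

The lower bound is Theorem 4. For the upper bound, apply Theorem 3 with $\eta=1/3$. Use case (e) for the squared loss, cases (a) and (b) for the logistic loss, and cases (a)–(c) for the hinge loss. Since $D\le1/(\lambda\varepsilon^2)$, the stated sample size has $\log n=O(\log(1/(\lambda\varepsilon)))$ and satisfies (3).

The assertions without logarithms follow from cases (a) and (d), together with Theorem 4. ∎
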